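# On the Width-Independent Radius of Excitation in Gaussian RBF Networks on a Grid

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study persistency of excitation (PE) for Gaussian radial basis function (RBF) networks with $n\ge2$ inputs, a common width, and node centers that fill a rectangular block of the unit grid. Known conditions give PE when the input keeps returning to a neighborhood of every center, but these neighborhoods depend on the network and can be very small. We prove that Euclidean balls of radius $r_n=(\sqrt n/\pi)\arctan(2^{1/n}-1)$ suffice for every width and every network size. For smaller balls, we find the worst excitation level over all network sizes, up to a factor that depends only on the ratio of the radius to $r_n$. Conversely, for every radius above $1/(4\sqrt n)$ we construct a sufficiently large and wide network, and an input that visits all the balls while the regressors stay in a hyperplane. For two inputs the bounds coincide: discs guarantee PE for all widths and sizes if and only if their radius is at most $\sqrt2/8$. For more inputs the bounds differ by less than 14%.**

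## I. Introduction

Recursive estimates of the weights of an RBF network converge to their true values when the regressor sequence is persistently exciting [4]. The regressor is a nonlinear function of the input, so it is important to know which inputs have this property.

Sanner and Slotine [14] obtained PE for inputs that run through the node centers. Gorinevsky [5, Theorem 1] showed that it is enough to visit, near each center, the domain where the corresponding cardinal function dominates the sum of the moduli of the others. He computed these domains for a regular grid and observed that they shrink as the radial functions become wider.

Kurdila, Narcowich, and Ward [8] proved PE for trajectories that spend time in sufficiently small balls around the centers; see also [9], and [11] for manifolds. Wang and Hill [16] developed this approach for the nodes near a recurrent trajectory, and Zheng and Wang [18] studied how the excitation level depends on the network structure. To our knowledge, the largest admissible neighborhoods have not been determined for any class of networks with several inputs.

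The closest sharp results belong to sampling theory in one variable. Kadec [7] found the critical displacement $1/4$ for stable sampling of bandlimited functions. Baranov, Belov, and Gröchenig [2] found the value $1/2$ for Gaussians on the integers. In $n$ variables, Sun and Zhou [15] and Bailey [1] gave sufficient conditions for bandlimited functions; the latter allows displacements in cubes of half-side less than $\ln 2/(\pi n)$. For the bivariate Gaussian, [13] treats samples arranged along parallel lines.

This paper considers Gaussian networks on a finite grid, the main example of [5], and lets the inputs deviate from the centers independently in any direction. We obtain a radius that depends on neither the width nor the number of nodes. For two inputs we prove that it is the largest such radius. Beyond it the regression matrix can be exactly singular, which does not happen at Kadec's threshold in one variable.

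Section II describes the network and the dominance domains of [5].

Section III states the new PE condition and the excitation level.

Section IV shows that larger balls do not guarantee PE. Both theorems are proved in the Appendix.

## II. Gaussian RBF Network on a Grid

### A. Network and PE Condition

Let $J=J_1\times\dots\times J_n$, where each $J_i$ is a finite set of consecutive integers. We call $J$ a *grid*. For a width $d>0$, put $a=d^{-2}$ and $h(p)=\exp(-a\|p\|^2)$. The regressor and the network output are

$$\Phi(p)=\mathrm{col}(\{h(p-j)\}_{j\in J}),\qquad f(p)=z^T\Phi(p),\qquad p\in\mathbb R^n. \tag{1}$$

An input sequence $p^{(1)},p^{(2)},\dots$ provides PE with window $K$ and level $\beta>0$ if

$$\underline\sigma\Big(\sum_{l=k+1}^{k+K}\Phi(p^{(l)})\Phi(p^{(l)})^T\Big)\ge\beta\qquad\text{for all }k\ge0, \tag{2}$$

where $\underline\sigma$ is the least singular value.

### B. Cardinal Functions and Dominance Domains

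Up to a positive factor, a one-input network is a polynomial in $e^{2ax}$. This well-known reduction [2], [12] gives the cardinal functions explicitly. For a set $I$ of consecutive integers and $j\in I$, let

$$\ell_j^I(x)=e^{-a(x-j)^2}\prod_{l\in I,\ l<j}\big(1-e^{-2a(x-l)}\big)\prod_{l\in I,\ l>j}\big(1-e^{-2a(l-x)}\big). \tag{3}$$

The function $\chi_j(p)=\prod_i\ell_{j_i}^{J_i}(p_i)/\ell_{j_i}^{J_i}(j_i)$ has the form (1), equals one at $j$, and vanishes at the other centers. The condition of [5] requires regular visits to every domain

$$|\chi_j(p)|-\sum_{k\ne j}|\chi_k(p)|>\varepsilon>0 . \tag{4}$$

Some of these domains can be very small. Take $J=\{0,\dots,m\}^n$ and $p=(s,0,\dots,0)$ with $0<s<1/2$. As $d\to\infty$, the cardinal functions tend to Lagrange polynomials, and

$$\sum_{k\ne0}\frac{|\chi_k(p)|}{|\chi_0(p)|}\to\sum_{l=1}^m\binom ml\frac{s}{l-s}\ge\frac{(2^m-1)s}{m}.$$

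In this limit, the corner domain extends at most $m/(2^m-1)$ along an edge of its cell. For the $11\times11$ grid used in [5], that is less than $0.01$. On the same grid, numerical evaluation of (3) gives about $0.1$ for $d=2$ and $0.03$ for $d=3$.

## III. Persistency of Excitation

*Definition 1:* An input sequence is *$r$-visiting with window $K$* if any $K$ consecutive inputs include, for every $j\in J$, a point $p$ with $\|p-j\|\le r$.

For $n\ge2$, introduce the constants

$$t=2^{1/n}-1,\qquad\theta=\arctan t,\qquad L=\theta/\pi,\qquad r_n=\sqrt n\,L. \tag{5}$$

The excitation level will be expressed through the alternating sum of Gaussians. With $q=e^{-a}$, the Jacobi triple product [17, Ch. XXI] gives

$$\vartheta(x):=\sum_{k\in\mathbb Z}(-1)^ke^{-a(x-k)^2}=e^{-ax^2}\prod_{l\ge1}(1-q^{2l})(1-q^{2l-1}e^{2ax})(1-q^{2l-1}e^{-2ax}). \tag{6}$$

Thus $\vartheta(x+1)=-\vartheta(x)$, and $\vartheta>0$ on $(-1/2,1/2)$. For $r<1/2$, set

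$$\mu(d,r)=\min_{\|\delta\|\le r}\ \prod_{i=1}^n\vartheta(\delta_i)>0 .$$

*Theorem 1:* Let $n\ge2$, let $d>0$, and let $J$ be any grid. If $0\le r\le r_n$, every $r$-visiting sequence provides PE for the network (1), with the same window. If $r<r_n$, then (2) holds with

$$\beta=0.16\,\big(1-r^2/r_n^2\big)^2\,\mu(d,r)^2. \tag{7}$$

For given $d$ and $r\le r_n$, no level greater than $\mu(d,r)^2$ is valid for all grids and all $r$-visiting sequences.

For two inputs, $\theta=\pi/8$ and $r_2=\sqrt2/8\approx0.177$. This radius applies at every node, including the corners considered in Section II. The level (7) does not deteriorate as nodes are added, whereas the level obtained from the proof in [5] contains the reciprocal of the number of nodes.

The level does decrease with the width. By Poisson summation, $\vartheta(s)\sim2\sqrt\pi\,d\,e^{-\pi^2d^2/4}\cos\pi s$ as $d\to\infty$ for $|s|<1/2$. The last assertion of the theorem shows that this decrease is unavoidable.

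*Remark 1:* The proof bounds $\sum_jf(p_j)^2$ from below for arbitrary points $p_j$ in the balls. Choosing the points where $f^2$ is least gives a continuous-time condition of the type used in [8], [11]. If $r<r_n$ and a trajectory spends time at least $T_0$ in each ball during an interval, the integral of $\Phi\Phi^T$ over that interval has least eigenvalue at least $T_0\beta$.

*Remark 2:* For narrow Gaussians, the domains plotted in [5] are larger than our balls. They approximate the domains of the infinite grid and describe only nodes far from the boundary. The construction in Lemma 1 of the Appendix shows that compact subsets of the infinite-grid domains, taken within the unit cell, can be used at *every* node of a finite grid. Indeed, the function $F$ built there is a finite combination of infinite-grid cardinal functions. By the dominance argument of [5], it has no zero in the domain of a node where $|F|$ is largest, and hence neither has $f$.

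## IV. Loss of Excitation for Larger Balls

With one input, the polynomial reduction shows that every radius $r<1/2$ guarantees PE. With several inputs, disjointness of the balls is no longer enough.

*Theorem 2:* Let $n\ge2$. In each of the following cases there are a vector $z\ne0$ and points $p_j$ with $\|p_j-j\|\le r$ such that $z^T\Phi(p_j)=0$ for all $j\in J$.

(a) The radius satisfies $r>1/(4\sqrt n)$, the grid $J$ is suitably chosen depending on $n$ and $r$, and $d$ is sufficiently large.

(b) The width $d$ is arbitrary, $J=\{0,1\}^n$, and
$$r\ge\frac{\sqrt n}{2a}\,\operatorname{arsinh}\Big(\sinh a\,\sin\frac{\pi}{2n}\Big).$$

A sequence that runs periodically through these points is $r$-visiting and does not provide PE with any window.

Let $r_n^*$ be the supremum of the radii that guarantee PE for all widths and all grids. Since $\tan y\le e^y-1$ for $0\le y\le(\ln2)/2$, we have $\theta\ge(\ln2)/n$. The two theorems therefore give the following result.

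*Corollary 1:* For two inputs, the $r$-visiting property implies PE for all widths and all grids if and only if $r\le\sqrt2/8$. For every $n\ge2$,

$$\frac{\ln2}{\pi\sqrt n}\le r_n\le r_n^*\le\frac1{4\sqrt n}<1.14\,r_n .$$

| $n$ | 2 | 3 | 4 | 6 |
|---|---|---|---|---|
| Sufficient radius $r_n$ | 0.1768 | 0.1402 | 0.1190 | 0.0950 |
| Upper bound $1/(4\sqrt n)$ | 0.1768 | 0.1443 | 0.1250 | 0.1021 |

Part (b) shows that the order $n^{-1/2}$ cannot be improved even for a fixed width. It also gives small examples. An eight-node network with three inputs and $d=2$ can lose excitation at $r=0.44$.

## V. Conclusions

For Gaussian networks on a rectangular grid, the dominance domains of [5] can be replaced by balls whose radius is independent of the width and of the network size. For two inputs, the largest such radius is $\sqrt2/8$ of the grid spacing. Below the radius $r_n$, the worst excitation level over all grids is $\mu(d,r)^2$, up to a factor depending only on $r/r_n$.

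The exact value of $r_n^*$ for $n\ge3$ remains open, as does the best radius for a prescribed width. Our proofs use both the Gaussian and the grid. They do not cover scattered centers, multiquadrics, or the affine networks of [5].

## Appendix

Theorem 1 rests on two lemmas. The first passes to the infinite grid without loss in the constants. It uses products of the kind found in [2], [13].

*Lemma 1:* For every $f=z^T\Phi$ there is a function $F(p)=\sum_{j\in\mathbb Z^n}w_jh(p-j)$, with $\sum_j|w_j|<\infty$, such that

1. $F(k)=0$ for $k\in\mathbb Z^n\setminus J$;
2. $|F(p)|\le|f(p)|$ whenever $\max_i|p_i-k_i|<1$ for some $k\in J$;
3. $\sum_{k\in\mathbb Z^n}F(k)^2\ge\vartheta(0)^{2n}\|z\|^2$.

*Proof:* For finite $I$, expand (3) in powers of $y=e^{2a(x-j)}$ and use $e^{-a(x-j)^2}y^l=e^{al^2}e^{-a(x-j-l)^2}$. Every contribution to the coefficient of $y^l$ has sign $(-1)^l$. Hence

$$\ell_j^I(x)=\sum_{k\in I}(-1)^{k-j}b_{kj}^I\,e^{-a(x-k)^2}, \tag{8}$$

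where $b_{kj}^I\ge0$ does not decrease when $I$ is enlarged. Its limit as $I\uparrow\mathbb Z$ depends only on $k-j$. Call it $b_{k-j}$.

For $I=\{-m,\dots,m\}$, formula (8) gives

$$\sum_{k\in\mathbb Z}(-1)^k\ell_0^I(k)=\vartheta(0)\sum_kb_{k0}^I .$$

On the left, the terms with $0<|k|\le m$ vanish. For $l\ge1$, (3) gives

$$|\ell_0^I(\pm(m+l))|\le e^{-a(m+l)^2}\prod_{k=1}^me^{2a(m+l-k)}=e^{-a(l^2+m)} .$$

Letting $m\to\infty$, we obtain by monotone convergence

$$\sum_kb_k=\ell_0^{\mathbb Z}(0)/\vartheta(0). \tag{9}$$

In particular, (8) also holds for $I=\mathbb Z$, with summable coefficients.

The cardinal functions form a basis of the functions (1), so we can write $f=\sum_{j\in J}\zeta_j\prod_i\ell_{j_i}^{J_i}(p_i)$. Define

$$F=\sum_{j\in J}\zeta_j\prod_i\ell_{j_i}^{\mathbb Z}(p_i).$$

Then $F(k)=\zeta_k\,\ell_0^{\mathbb Z}(0)^n$ on $J$, and $F$ vanishes at the other integer points. This proves property 1.

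The quotient $\ell_j^{\mathbb Z}/\ell_j^I$ does not depend on $j\in I$. It lies in $(0,1)$ at points whose distance from $I$ is less than one. This proves property 2.

Finally, (8) gives $|z_k|\le\sum_j|\zeta_j|\prod_ib_{k_i-j_i}$. By Young's convolution inequality and (9), $\|z\|\le(\ell_0^{\mathbb Z}(0)/\vartheta(0))^n\|\zeta\|$, which is property 3. □

The second lemma separates the displacement from the frequency. Such a separation also underlies the proofs in [1], [7], [15]. Here we first divide by $\vartheta$, and we take as reference value the mean of the values at $\pm L$.

We write $\mathrm i$ for the imaginary unit and $X\cdot Y$ for the bilinear pairing of square-summable sequences. For $0<\xi<2\pi$, let

$$g_\xi(x)=\frac1{\vartheta(x)}\sum_{k\in\mathbb Z}(-1)^ke^{\mathrm ik\xi}e^{-a(x-k)^2},\qquad U(\xi)=\frac{g_\xi(L)+g_\xi(-L)}2 ,$$

and put $c=\theta(1+t^2)/(1+t)$.

*Lemma 2:* We have $|U(\xi)|\ge|g_\xi(0)|$. For real $\delta$ with $|\delta|\le r_n$, there are square-summable sequences $X(\delta)$ and $Y(\xi)$, the latter continuous in $\xi$, such that

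$$g_\xi(\delta)=U(\xi)\big(1+X(\delta)\cdot Y(\xi)\big),\qquad\|Y(\xi)\|<1, \tag{10}$$

$$1+\|X(\delta)\|^2/t\le(1+t)\exp\big(c(\delta^2/L^2-1)\big). \tag{11}$$

*Proof:* Throughout, $\eta$ runs over $\mathbb Z+1/2$.

*Step 1: Partial fractions.* Put

$$G_\xi(x)=\frac{\mathrm ia}{\sin(\xi/2)}+a\sum_\eta e^{\mathrm i\eta\xi}\big[\coth a(\eta-x)-\operatorname{sgn}\eta\big].$$

Both $g_\xi$ and $G_\xi$ are meromorphic with period $\mathrm i\pi/a$. Shifting the summation index shows that both are multiplied by $e^{\mathrm i\xi}$ under $x\mapsto x+1$. For $G_\xi$, the constant term compensates the jump of $\operatorname{sgn}\eta$.

The function $G_\xi$ has simple poles at the points $\eta+\mathrm i\pi l/a$, $l\in\mathbb Z$. By (6), $g_\xi$ has at most simple poles there and no others. Choose $C_\xi$ so that $g_\xi-C_\xi G_\xi$ is regular at $1/2$. This difference is then entire and bounded, hence constant. The constant is zero because $e^{\mathrm i\xi}\ne1$. Thus $g_\xi=C_\xi G_\xi$.

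For real $|s|<1/2$, denote the even and odd parts of $a\coth a(\eta-s)$, as a function of $s$, by $E_\eta(s)$ and $O_\eta(s)$. Pairing $\eta$ with $-\eta$ gives

$$G_\xi(s)=\mathrm iM_s+2\sum_{\eta>0}O_\eta(s)\cos\eta\xi,\qquad M_s=\frac a{\sin(\xi/2)}+2\sum_{\eta>0}(E_\eta(s)-a)\sin\eta\xi. \tag{12}$$

In particular, $U(\xi)=\mathrm iC_\xi M_L$ and $g_\xi(0)=\mathrm iC_\xi M_0$.

*Step 2: Lower bounds for $M_L$.* Insert $E_\eta(s)-a=2a\sum_{k\ge1}e^{-2ak\eta}\cosh2aks$ into (12) and sum over $\eta$. We get

$$M_s=a\sum_{k\in\mathbb Z}R(ak)\cosh2aks,\qquad R(y)=\frac{\cosh y\,\sin(\xi/2)}{\sinh^2y+\sin^2(\xi/2)}>0 .$$

Hence $M_L\ge M_0>0$, which proves $|U(\xi)|\ge|g_\xi(0)|$.

Let $\omega=\pi-\xi$. Shifting the contour by $\mathrm i\pi$ and collecting the residues at $\mathrm i\xi/2$ and $\mathrm i(\pi-\xi/2)$ gives

$$\int_{\mathbb R}R(y)e^{2\nu y}\,dy=\pi\,\frac{\cos\nu\omega}{\cos\nu\pi},\qquad|\operatorname{Re}\nu|<1/2 .$$

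Since $R$ is even, Poisson summation yields

$$M_L=\pi\sum_{l\in\mathbb Z}\operatorname{Re}\frac{\cos\nu_l\omega}{\cos\nu_l\pi},\qquad\nu_l=L+\mathrm i\pi l/a .$$

Every term is positive. Indeed, for $\nu=L+\mathrm ib$, the real part of $\cos\nu\omega\ \overline{\cos\nu\pi}$ is

$$\cos L\omega\cos L\pi\cosh b\omega\cosh b\pi+(\sin L\omega\sinh b\omega)(\sin L\pi\sinh b\pi)>0 .$$

Keeping only $l=0$, we obtain

$$\frac{M_L^2}{\pi^2}>\frac{\cos^2L\omega}{\cos^2\theta}=1+t^2\Big(1-\frac{\sin^2L\omega}{\sin^2L\pi}\Big)\ge1+t^2\sin^2\frac\xi2 . \tag{13}$$

The last step uses $|\sin L\omega|\le\sin L\pi\,|\sin(\omega/2)|$. This holds because $y\cot y$ decreases, so that $\sin L\omega/\sin(\omega/2)$ increases on $(0,\pi]$.

*Step 3: Factorization.* For $\eta>0$, put

$$\lambda_\eta=\frac{\theta}{2t(\eta^2-L^2)}.$$

Let $\lambda'_\eta=\lambda_\eta$, except that $\lambda'_{1/2}=\lambda_{1/2}+\pi^2t^2/4$. We use the classical expansions

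$$\sum_{\eta>0}\frac1{\eta^2-L^2}=\frac{\pi t}{2L},\qquad\sum_\eta\frac1{(\eta-\delta)^2}=\pi^2\sec^2\pi\delta. \tag{14}$$

The first gives $\sum_{\eta>0}\lambda_\eta=\pi^2/4$. Define

$$X(\delta)=\Big(\frac{O_\eta(\delta)}{\sqrt{\lambda_\eta}},\ \frac{E_\eta(\delta)-E_\eta(L)}{\sqrt{\lambda'_\eta}}\Big)_{\eta>0},\qquad Y(\xi)=\frac2{M_L}\Big(-\mathrm i\sqrt{\lambda_\eta}\cos\eta\xi,\ \sqrt{\lambda'_\eta}\sin\eta\xi\Big)_{\eta>0}.$$

The identity in (10) follows from (12). By (13), $\|Y\|^2=\pi^2(1+t^2\sin^2(\xi/2))/M_L^2<1$.

*Step 4: Removal of the width.* Let $\kappa(y)=a^2/\sinh^2ay$ for $y>0$. Then $\kappa(y)\le y^{-2}$. Lazarević's inequality $\cosh y\le(\sinh y/y)^3$ [10] gives $|\kappa'(y)|\le2y^{-3}$. For $\eta>0$ and $0\le s<1/2$,

$$O_\eta(s)=\frac12\int_{\eta-s}^{\eta+s}\kappa(y)\,dy,\qquad E_\eta'(s)=\frac12\int_{\eta-s}^{\eta+s}|\kappa'(y)|\,dy .$$

Consequently $|O_\eta(\delta)|\le|o_\eta|$ and $|E_\eta(\delta)-E_\eta(L)|\le|e_\eta|$, where

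$$o_\eta=\frac\delta{\eta^2-\delta^2},\qquad e_\eta=\frac\eta{\eta^2-\delta^2}-\frac\eta{\eta^2-L^2}.$$

We have $e_\eta+o_\eta=(\delta\eta-L^2)/[(\eta-\delta)(\eta^2-L^2)]$ and

$$(\delta\eta-L^2)^2=L^2(\eta-\delta)^2+(\delta^2-L^2)(\eta^2-L^2).$$

Averaging these relations over $\pm\delta$ gives

$$(\eta^2-L^2)(o_\eta^2+e_\eta^2)=\frac{L^2}{\eta^2-L^2}+\frac{\delta^2-L^2}2\Big[\frac1{(\eta-\delta)^2}+\frac1{(\eta+\delta)^2}\Big].$$

Put $\tau=\delta^2/L^2-1\in[-1,n-1]$ and $\psi(\tau)=\sec^2(\theta\sqrt{1+\tau})$. By (14),

$$\sum_{\eta>0}\frac{o_\eta^2+e_\eta^2}{\lambda_\eta}=t^2+t\theta\tau\psi(\tau).$$

Therefore

$$1+\frac{\|X\|^2}t\le1+t+\theta\tau\psi(\tau)-\frac{e_{1/2}^2}t\Big(\frac1{\lambda_{1/2}}-\frac1{\lambda'_{1/2}}\Big)\le1+t+\theta\tau\psi(\tau)-\gamma\tau^2. \tag{15}$$

For $n\ge3$ we take $\gamma=0$. For $n=2$ we may take $\gamma=0.003$, because then $|e_{1/2}|\ge2|\tau|/15$, $\lambda_{1/2}<2.03$, $\lambda'_{1/2}>2.44$, and $t<0.415$.

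*Step 5: Proof of (11).* Let $D(\tau)=(\psi(\tau)-\psi(0))/\tau$, extended continuously to $\tau=0$. We have $(1+t)c=\theta\psi(0)$, and $e^y\ge1+y+y^2/2+y^3/6$ for all real $y$. By (15), it is thus enough to show

$$\theta D(\tau)-\gamma\le\tfrac12(1+t)c^2(1+c\tau/3),\qquad-1\le\tau\le n-1. \tag{16}$$

Let $n=2$. The function $\psi$ is a power series in $1+\tau$ with nonnegative coefficients, and hence so is $D$. The left side of (16) is therefore convex, while the right side is affine. It suffices to check the endpoints.

- At $\tau=-1$, we have $\theta D=\theta t^2<0.0674$, and the right side exceeds $0.0667$.
- At $\tau=1$, we have $\theta D<0.0839$, and the right side exceeds $0.0829$.

With $\gamma=0.003$, both inequalities hold.

Let $n\ge3$. Then $c\le\theta<t<0.26$ and $nt<0.78$. Hence $y=\theta\sqrt{1+\tau}<0.451$, and

$$\psi'(\tau)=\theta^2\,\frac{\tan y}y\,\sec^2y<1.33\,\theta^2 .$$

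The left side of (16) is at most $1.33\,\theta^3<0.35\,\theta^2$. The right side is at least $\theta^2(1-0.26/3)/2.52>0.36\,\theta^2$. □

*Proof of Theorem 1:* Fix a window. For each $k\in J$, choose in it an input $p_k=k+\delta_k$ with $\|\delta_k\|\le r$. These inputs are distinct because $r<1/2$. Put $p_k=k$ and $\delta_k=0$ for $k\in\mathbb Z^n\setminus J$.

Let $z\ne0$ and $f=z^T\Phi$. Take $F$ from Lemma 1, and set

$$g(p)=\frac{F(p)}{\prod_i\vartheta(p_i)},\qquad\hat w(\xi)=\sum_j(-1)^{j_1+\dots+j_n}w_je^{-\mathrm ij\cdot\xi}.$$

With integrals taken over $(0,2\pi)^n$ in normalized measure,

$$g(k+\delta)=\int\hat w(\xi)e^{\mathrm ik\cdot\xi}\prod_ig_{\xi_i}(\delta_i)\,d\xi,\qquad\|\delta\|\le r. \tag{17}$$

For $S\subseteq\{1,\dots,n\}$, define

$$v_{S,k}=\int\hat w(\xi)e^{\mathrm ik\cdot\xi}\prod_{i=1}^nU(\xi_i)\ \bigotimes_{i\in S}Y(\xi_i)\,d\xi,\qquad u_k=v_{\emptyset,k}.$$

Parseval's identity, Lemma 2, and property 3 of Lemma 1 give

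$$\|u\|^2\ge\sum_k|g(k)|^2\ge\|z\|^2,\qquad\sum_k\|v_{S,k}\|^2<\|u\|^2\quad(S\ne\emptyset). \tag{18}$$

Substituting (10) into (17) and expanding the product, we find

$$g(p_k)-u_k=\sum_{S\ne\emptyset}\Big(\bigotimes_{i\in S}X(\delta_{k,i})\Big)\cdot v_{S,k}.$$

The Cauchy–Schwarz inequality with weights $t^{|S|}$ yields

$$|g(p_k)-u_k|^2\le\Big[\prod_i\Big(1+\frac{\|X(\delta_{k,i})\|^2}t\Big)-1\Big]\sum_{S\ne\emptyset}t^{|S|}\|v_{S,k}\|^2 .$$

Put $\epsilon=1-r^2/r_n^2$. By (11) and $(1+t)^n=2$, the bracket is at most $\rho^2:=2e^{-cn\epsilon}-1\le1$. Moreover, $\sum_{S\ne\emptyset}t^{|S|}=1$. Summing over $k$ and using (18), we obtain

$$\Big(\sum_k|g(p_k)-u_k|^2\Big)^{1/2}\le\rho\|u\|,\quad\text{with strict inequality if }\rho>0. \tag{19}$$

Properties 1 and 2 of Lemma 1, followed by (18) and (19), now give

$$\sum_{k\in J}f(p_k)^2\ge\mu(d,r)^2\sum_{k\in\mathbb Z^n}|g(p_k)|^2\ge\mu(d,r)^2(1-\rho)^2\|z\|^2. \tag{20}$$

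Since $\theta\sec^2\theta\ge\tan\theta$, we have $cn\ge n(1-2^{-1/n})\ge2-\sqrt2>0.58$. By concavity on $0\le\epsilon\le1$,

$$1-\rho\ge\frac{1-\rho^2}2\ge1-e^{-0.58\epsilon}\ge0.4\,\epsilon .$$

This proves (7).

If $r=r_n$, then $\rho=1$, and the strict inequality in (19) shows that the middle sum in (20) is positive. Thus $\sum_{k\in J}\Phi(p_k)\Phi(p_k)^T$ is positive definite for every choice of points in the closed balls. By compactness, its least eigenvalue has a positive minimum, which gives PE.

For the last assertion, let $\delta$ attain the minimum defining $\mu(d,r)$. Take $J=\{1,\dots,m\}^n$, and let the input run periodically through the points $k+\delta$, with $K=m^n$. For $z_j=(-1)^{j_1+\dots+j_n}$,

$$\frac1{\|z\|^2}\sum_{k\in J}f(k+\delta)^2=\prod_{i=1}^n\frac1m\sum_{k=1}^m\Big(\sum_{j=1}^m(-1)^je^{-a(k+\delta_i-j)^2}\Big)^2 .$$

The inner sums are uniformly bounded. Their moduli tend to $\vartheta(\delta_i)$ as $k$ moves away from both ends of the range. The product therefore tends to $\mu(d,r)^2$ as $m\to\infty$. □

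*Proof of Theorem 2:* We use two standard devices, deriving what we need of each: the orthogonal scaling of a Cauchy matrix with interlacing nodes (see [3]), and the cosine–sine decomposition of an orthogonal matrix.

*Step 1: An orthogonal matrix.* Let $I_-=\{1-m,\dots,0\}$, $I_+=\{1,\dots,m\}$, $I=I_-\cup I_+$, and $J=I^n$. Put $y(x)=(e^{2ax}-1)/(2a)$. Up to a common positive factor, the one-input networks with centers $I$ are exactly the functions $P(y(x))$, where $P$ is a polynomial of degree less than $2m$.

For $0<s<1/2$, define

$$y_k^\pm=y(k\pm s),\qquad A_\pm(y)=\prod_{k\in I}(y-y_k^\pm),\qquad W=A_+A_- .$$

The zeros interlace, so $W'(y_k^+)>0>W'(y_k^-)$. The residues of $P^2/W$ sum to zero because $\deg P^2\le\deg W-2$. Hence, for real $P$,

$$\sum_k\frac{P(y_k^+)^2}{|W'(y_k^+)|}=\sum_k\frac{P(y_k^-)^2}{|W'(y_k^-)|}.$$

The matrix $T$ that maps the vector $(P(y_k^+)|W'(y_k^+)|^{-1/2})_k$ to $(P(y_k^-)|W'(y_k^-)|^{-1/2})_k$ is therefore orthogonal. By Lagrange interpolation, up to signs of rows and columns,

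$$T_{kj}=\frac1{y_j^+-y_k^-}\left|\frac{A_+(y_k^-)}{A_-'(y_k^-)}\right|^{1/2}\left|\frac{A_-(y_j^+)}{A_+'(y_j^+)}\right|^{1/2}. \tag{21}$$

Let $B(s)$ be the block of $T$ with rows in $I_-$ and columns in $I_+$. Put $\alpha=\pi/(2n)$.

*Step 2: If the spectral norm of $B(s)$ equals $\sin\alpha$, the required points exist at distance $s\sqrt n$ from the centers.* Take real unit right and left singular vectors $e_+$ and $e_-'$ of $B(s)$ for this singular value, and extend them by zero to $I$. Since $T$ is orthogonal,

$$Te_+=\cos\alpha\,e_+'+\sin\alpha\,e_-',\qquad T^Te_-'=\sin\alpha\,e_++\cos\alpha\,e_-$$

for real unit vectors $e_+'$ supported in $I_+$ and $e_-$ supported in $I_-$. Applying $T$ to the second equation gives $Te_-=\cos\alpha\,e_-'-\sin\alpha\,e_+'$. Consequently

$$T(e_++\mathrm ie_-)=e^{-\mathrm i\alpha}(e_+'+\mathrm ie_-').$$

Let $\varphi$ be the one-input network, with complex weights, whose normalized values at the points $k+s$ form the vector $e_++\mathrm ie_-$. Then $\varphi(k+s)$ and $e^{\mathrm i\alpha}\varphi(k-s)$ are both real for $k\in I_+$, and both purely imaginary for $k\in I_-$.

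The function $f(p)=\operatorname{Re}\prod_i\varphi(p_i)$ has the form (1) with real $z$. It is nonzero at $(l+s,\dots,l+s)$ whenever $(e_+)_l\ne0$, so $z\ne0$. For $k\in J$, set

$$p_k=\begin{cases}k+(s,\dots,s)&\text{if an odd number of the }k_i\text{ lie in }I_-,\\ k-(s,\dots,s)&\text{otherwise.}\end{cases}$$

Because $e^{-\mathrm in\alpha}=-\mathrm i$, the product of the values of $\varphi$ is purely imaginary in both cases. Thus $f(p_k)=0$ for all $k\in J$.

*Step 3: Part (b).* For $m=1$, formula (21) gives

$$\|B(s)\|^2=\frac{(y_0^+-y_0^-)(y_1^+-y_1^-)}{(y_1^--y_0^-)(y_1^+-y_0^+)}=\frac{\sinh^22as}{\sinh^2a}.$$

Step 2 applies with $s=(2a)^{-1}\operatorname{arsinh}(\sinh a\sin\alpha)<1/2$.

*Step 4: Part (a).* Choose $s_0$ with $1/(4n)<s_0<\min(1/4,\,r/\sqrt n)$. Then $\sin2\pi s_0>\sin\alpha$.

Fix $k\le0<j$ and take $s=s_0$ in (21). As $a\to0$, we have $y(x)\to x$, and the moduli of the two quotients tend to

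$$2s_0\prod_{l\in I\setminus\{k\}}\Big(1-\frac{2s_0}{k-l}\Big)\qquad\text{and}\qquad2s_0\prod_{l\in I\setminus\{j\}}\Big(1+\frac{2s_0}{j-l}\Big).$$

As $m\to\infty$, both expressions tend to $\sin(2\pi s_0)/\pi$ by Euler's sine product. In this iterated limit, the entry (21) becomes

$$\frac{\sin2\pi s_0}{\pi(j-k+2s_0)}\ge\frac{\sin2\pi s_0}{\pi(j+k')},\qquad k'=1-k\ge1 .$$

The norm of the matrix $[1/(j+k')]_{j,k'=1}^N$ tends to $\pi$ as $N\to\infty$. This is the sharpness of Hilbert's inequality [6, Ch. IX]. We choose first $N$, then $m$, and then $a_0$, so that an $N\times N$ submatrix of $B(s_0)$ has norm greater than $\sin\alpha$ for all $0<a<a_0$. For these $a$, we have $\|B(s_0)\|>\sin\alpha$.

For each such $a$, (21) shows that $B(s)$ is continuous in $s$ and tends to zero as $s\to0$. Hence $\|B(s)\|=\sin\alpha$ for some $s\in(0,s_0)$. Since $s\sqrt n<r$, Step 2 completes the proof. □

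## References

[1] B. A. Bailey, "Sampling and recovery of multidimensional bandlimited functions via frames," arXiv:1009.2043, 2010.

[2] A. Baranov, Yu. Belov, and K. Gröchenig, "Complete interpolating sequences for the Gaussian shift-invariant space," arXiv:2112.01248, 2021.

[3] D. Fasino, "Orthogonal Cauchy-like matrices," *Numer. Algorithms*, vol. 92, 2023.

[4] G. C. Goodwin and K. S. Sin, *Adaptive Filtering, Prediction, and Control*. Englewood Cliffs, NJ: Prentice-Hall, 1984.

[5] D. Gorinevsky, "On the persistency of excitation in radial basis function network identification of nonlinear systems," *IEEE Trans. Neural Networks*, vol. 6, no. 5, pp. 1237–1244, 1995.

[6] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge, UK: Cambridge Univ. Press, 1952.

[7] M. I. Kadec, "The exact value of the Paley–Wiener constant," *Soviet Math. Dokl.*, vol. 5, pp. 559–561, 1964.

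[8] A. J. Kurdila, F. J. Narcowich, and J. D. Ward, "Persistency of excitation in identification using radial basis function approximants," *SIAM J. Control Optim.*, vol. 33, no. 2, pp. 625–642, 1995.

[9] S. Lu and T. Başar, "Robust nonlinear system identification using neural-network models," *IEEE Trans. Neural Networks*, vol. 9, no. 3, pp. 407–429, 1998.

[10] D. S. Mitrinović, *Analytic Inequalities*. Berlin: Springer-Verlag, 1970.

[11] S. T. Paruchuri, J. Guo, and A. Kurdila, "Sufficient conditions for parameter convergence over embedded manifolds using kernel techniques," arXiv:2009.02866, 2020.

[12] R. B. Platte and T. A. Driscoll, "Polynomials and potential theory for Gaussian radial basis function interpolation," *SIAM J. Numer. Anal.*, vol. 43, no. 2, pp. 750–766, 2005.

[13] J. L. Romero, A. Ulanovskii, and I. Zlotnikov, "Sampling in the shift-invariant space generated by the bivariate Gaussian function," arXiv:2306.13619, 2023.

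[14] R. M. Sanner and J.-J. E. Slotine, "Stable recursive identification using radial basis function networks," in *Proc. Amer. Contr. Conf.*, 1992, pp. 1829–1833.

[15] W. Sun and X. Zhou, "On the stability of multivariate trigonometric systems," *J. Math. Anal. Appl.*, vol. 235, pp. 159–167, 1999.

[16] C. Wang and D. J. Hill, "Learning from neural control," *IEEE Trans. Neural Networks*, vol. 17, no. 1, pp. 130–146, 2006.

[17] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed. Cambridge, UK: Cambridge Univ. Press, 1927.

[18] T. Zheng and C. Wang, "Relationship between persistent excitation levels and RBF network structures, with application to performance analysis of deterministic learning," *IEEE Trans. Cybern.*, vol. 47, no. 10, pp. 3380–3392, 2017.
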